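# Variable Load, Persistent Forks, and a Sharp Congestion Threshold for the Tangle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conflicting branches (forks) of the Tangle when the arrival rate and the attachment delay vary in time. Both are deterministic and bounded between positive constants, and transactions are attached in order of creation. For constant rate and delay, Ferraro, King and Shorten showed that random tip selection makes a balanced fork unstable in the fluid model. We find the sharp limit of this mechanism, an algebraic number $\Gamma_*=1.432\ldots$. If transactions are never created more than $\Gamma$ times as fast as they are attached, with $\Gamma<\Gamma_*$, then every balanced fork is locally unstable. For every $\Gamma>\Gamma_*$, some periodic load obeying this bound makes a balanced fork exponentially stable. The stochastic Tangle, started near that fork, then keeps it for a time exponential in the arrival rate, although every user is honest. The same failure occurs, with $\Gamma=2$, for every smooth symmetric rule that chooses a branch from the tip shares, amplifies small leads to first order, and approves two uniform tips of that branch. Finally, under random tip selection, sufficiently large periodic bursts erase any prescribed initial imbalance.

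## I. Introductory remarks

A distributed ledger must eventually choose between conflicting records. In the Tangle [1], each transaction approves two *tips* (transactions not yet approved), and these must be mutually consistent. If tips are drawn uniformly until a consistent pair is found, a branch attracts new transactions in proportion to the square of its number of tips. This looks like a majority vote, and suggests that conflicts resolve themselves.

Ferraro, King and Shorten [2] turned this idea into a system of delay differential equations with a general arrival rate $a(t)$. For constant $a$ they proved that every equilibrium with several branches is unstable. The result has since been taken to mean that two conflicting branches cannot both keep growing [3]. Variable delays and other selection rules were listed in [2] as open directions. This paper shows that the conclusion can be reversed when the load or the delay varies, and finds the amount of congestion at which this becomes possible.

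### A. Motivational example: synchronised traffic

The devices considered in [2], such as traffic lights and charge points, are likely to issue transactions in waves. The following informal calculation ignores fluctuations.

Suppose two branches hold $l_1=600$ and $l_2=400$ tips, and $52{,}000$ transactions arrive within one delay. They all see the same tips, so they split in the ratio $36:16$. The branches now hold about $36{,}000$ and $16{,}000$ tips, and the lead has grown.

Next, let $51{,}000$ transactions arrive slowly. Each removes two tips and adds one, so a branch *loses* a tip whenever it is chosen. Branch $i$ shrinks at a rate proportional to $l_i^2$, which conserves $1/l_2-1/l_1$. When the pool is back to $1{,}000$ tips, the split is about $504$ to $496$. The full cycle has almost erased the lead.

### B. Related work

For one branch with constant rate and delay, King [4] proved a fluid limit and global exponential stability. The number of tips has also been studied for random proof-of-work times [5], local views [6] and age-dependent selection [3]. These results do not address competition between branches.

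The closest work on unsteady load is that of Li et al. [7]. They consider a single switch between high and low load, and observe that the pool loses one tip per transaction after a drop. They use this to study confirmation delay and attacks by a competing miner. Bramas [8] shows that security against such an attacker requires honest users to keep issuing transactions. Attacks that prolong forks by spending computing power, or by giving users different views, appear in [1], [9], [10]. Here all users share one view, and the load is fixed in advance.

Stabilisation by periodic forcing is a classical idea in control [11], and periodic competition models have a long history in ecology [12]. We use the standard comparison principle for delay equations [13], and the martingale approach to fluid limits of [4], [14].

The contributions are as follows.

- A sharp congestion threshold $\Gamma_*$ for the local instability of balanced forks under random tip selection, valid for variable rates and order-preserving variable delays (Theorem 1).
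- Stable forks for every smooth symmetric share-based rule that amplifies leads and approves two uniform tips. The congestion needed tends to $1$ as the amplification grows (Theorem 2).
- A two-level periodic load that draws arbitrarily uneven forks to balance (Theorem 3).
- A stochastic counterpart: escape in logarithmic time below the threshold, given a lead above the noise level, and exponentially long survival of stable forks (Theorem 4).

### C. Organization

Section II sets up the model and its linearization. Section III proves the threshold theorem. Section IV treats other selection rules and bursts, and Section V treats the stochastic model. Section VI lists open questions. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## II. The mathematics of the Tangle under variable load

### A. Schedules and conflicts

Transactions are created according to a Poisson process of rate $\lambda a(t)$. A transaction attached at time $t$ was created at time $\sigma(t)$. A *schedule* is a deterministic pair $(a,\sigma)$ such that:

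1. $a$ is measurable and lies between two positive constants;
2. $\sigma$ is increasing and bi-Lipschitz;
3. the delay $t-\sigma(t)$ lies between a positive constant and $h$.

A schedule is *periodic* if the rate and the delay have a common period. The attachment rate is $\hat a(t)=a(\sigma(t))\sigma'(t)$. We say that the schedule has *congestion at most* $\Gamma$ if
$$a(t)\le\Gamma\,\hat a(t)\qquad\text{for almost every }t.\tag{1}$$
For constant delay this reads $a(t)\le\Gamma a(t-h)$. For constant rate it says that the delay, as a function of creation time, has slope at most $\Gamma-1$.

As in [2], there are $d\ge2$ mutually conflicting branches. The model has these variables:

1. $L_i(t)$ is the number of tips of branch $i$.
2. $X_i(t)$ is the number of those tips that are *free*, meaning not yet selected by any transaction.
3. $N_i(t)$ is the number of transactions created in branch $i$ up to time $t$.
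4. $Y_i(t)=\lambda^{-1}\big[X_i(t)+N_i(t)-N_i(\sigma(t))\big]$.

Thus $\lambda Y_i(t)$ is the number of tips that branch $i$ will have when the transactions created up to time $t$ have been attached. In particular $L_i(t)=\lambda Y_i(\sigma(t))$. Bold letters denote vectors indexed by the branches.

A new transaction chooses branch $i$ with probability $\phi_i(\mathbf L)$. It then selects two tips of that branch independently and uniformly. *Random tip selection* is the case
$$\phi_i(\mathbf l)=l_i^2\Big/\sum_j l_j^2 .$$
More generally, a *rule* is a $C^2$ map $\phi$ from $(0,\infty)^d$ to probability vectors that is invariant under scaling and commutes with permutations. By symmetry there is a number $\alpha$, the *gain*, such that
$$\phi_i(\mathbf 1+\boldsymbol\xi)=\frac{1+\alpha\xi_i}{d}+O(|\boldsymbol\xi|^2)\qquad\text{when }\sum_i\xi_i=0 .$$
The rule $\phi_i\propto l_i^\alpha$ has gain $\alpha$, so random tip selection has gain $2$.

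### B. Fluid model

The fluid model is
$$y_i'=a\,\phi_i(\mathbf l)\Big(1-\frac{2x_i}{l_i}\Big),\qquad \mathbf l(t)=\mathbf y(\sigma(t)),\qquad x_i(t)=y_i(t)-\int_{\sigma(t)}^t a\,\phi_i(\mathbf l)\,ds.\tag{2}$$
For random tip selection and constant delay, differentiating $x_i$ and $l_i$ gives the equations of [2].

The state at time $t$ is the *segment* of $\mathbf y$ on $[t-2h,t]$. Segments are bounded measurable functions with the supremum norm, and on $\mathbb R^d$ we use
$$|\mathbf z|=\max\Big\{\Big|\sum_i z_i\Big|,\ \max_{i,j}|z_i-z_j|\Big\}.$$
Initial segments have positive components bounded away from zero, and satisfy $x_i>0$ at the initial time.

On an interval shorter than the minimal delay, (2) is linear in $\mathbf y(t)$, with coefficients determined by the past. Also
$$x_i'=\hat a\,\phi_i(\mathbf l\circ\sigma)-2a\,\phi_i(\mathbf l)\,x_i/l_i ,$$
so $x_i$ and $y_i\ge x_i$ stay positive. Hence solutions exist for all later times and depend in a $C^2$ way on the initial segment. Once time $h$ has elapsed,
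$$w_i:=l_i-x_i=\int_{\sigma(t)}^t 2a\,\phi_i(\mathbf l)\,\frac{x_i}{l_i}\,ds\ \ge 0 .$$

A periodic solution is *exponentially stable* if every solution whose segment at time $0$ is at a sufficiently small distance $\delta$ from it is within $C\delta e^{-ct}$ of it at all times $t\ge0$. This holds whenever the derivative of the period map has spectral radius less than $1$, since that map is then a local contraction in an equivalent norm.

### C. Balanced solutions and their linearization

A solution is *balanced* if $y_i=y/d$ for all $i$. For every rule and every $d$, the total $y$ then satisfies
$$y'=av,\qquad v=1-\frac{2(y-H)}{l},\qquad l=y\circ\sigma,\qquad H(t)=\int_{\sigma(t)}^t a\,ds.\tag{3}$$
Once time $h$ has elapsed, we have $|v|\le1$ and
$$\frac{(1+v)\,l}{2}=w:=\sum_iw_i=\int_{\sigma(t)}^t a(1-v)\,ds.\tag{4}$$

The total is bounded below because $y\ge H$. It is also bounded above. Indeed, for large $t$ we have $w\le2H$ and $y\le l+H$, so $v<0$ whenever $y>5H$.

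Substitute $y_i=(y+\eta_i)/d$ in (2) and keep linear terms. If $\sum_i\eta_i=0$, each $\eta_i$ satisfies
$$\eta'=\frac al\left[\big(1+(\alpha-1)v\big)\,\eta(\sigma(t))+2\alpha\int_{\sigma(t)}^t\frac{a(s)}{l(s)}\,\eta(\sigma(s))\,ds-2\eta\right].\tag{5}$$
We call this equation $\mathcal L_\alpha$. A perturbation common to all branches leaves $\phi$ unchanged, and so satisfies $\mathcal L_0$. The linearization therefore consists of one copy of $\mathcal L_0$ and $d-1$ copies of $\mathcal L_\alpha$.

When its delayed terms have nonnegative coefficients, an equation such as (5) obeys the comparison principle: a subsolution that starts below a supersolution stays below it. This follows by variation of constants on successive short intervals.

The conserved quantity in Section I-A suggests the test function $\eta=y^\alpha$. For this function, the right side of (5) minus the left side is $(a/l)Q_\alpha$, where
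$$Q_\alpha=\big(1+(\alpha-1)v\big)l^\alpha+2\alpha\int_{\sigma(t)}^t a\,l^{\alpha-1}\,ds-2y^\alpha-\alpha v\,l\,y^{\alpha-1}.\tag{6}$$
In particular $Q_0=-(1+v)$. Substituting $vl=l-2y+2H$ gives
$$\tfrac12Q_2=(y-l)^2+H(l-2y)+2\int_{\sigma(t)}^t a\,l\,ds.\tag{7}$$

**Lemma 1.** *Let $y$ solve (3), with $a$ possibly unbounded, and let $\alpha\ge0$. Suppose that for large $t$ the ratios $a/l$ and $a/y$ lie between positive constants, $|v|\le1$, and $1+(\alpha-1)v\ge0$. In each case below there is $\nu>0$ such that the implication holds for all large $t_0$ and all solutions of $\mathcal L_\alpha$ on $t\ge t_0$.*

1. *If $\liminf Q_\alpha/y^\alpha>0$, then $\eta\ge y^\alpha$ on the initial segment implies $\eta\ge e^{\nu(t-t_0)}y^\alpha$.*
2. *If $\limsup Q_\alpha/y^\alpha<0$, then $|\eta|\le y^\alpha$ on the initial segment implies $|\eta|\le e^{-\nu(t-t_0)}y^\alpha$.*

*Proof:* Since $y'/y$ is bounded, values of $y$ at times at most $2h$ apart are comparable. For $f=e^{\pm\nu(t-t_0)}y^\alpha$, the right side of (5) minus the left side is therefore
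$$f\,\big[(a/l)\,Q_\alpha/y^\alpha+O(\nu)\big].$$
For small $\nu$, this makes $f$ a subsolution in the first case (plus sign) and a supersolution in the second (minus sign). Apply the comparison principle. ∎

## III. Stability of conflicts in the fluid model

Let $\Gamma_*=1.432\ldots$ be the largest real root of
$$2\Gamma^5-8\Gamma^3+3\Gamma^2+3\Gamma+1=0.\tag{8}$$

**Theorem 1.** *Consider (2) with random tip selection.*

*(a) If the schedule has congestion at most $\Gamma<\Gamma_*$, then every balanced solution $\bar{\mathbf y}$ is unstable. More precisely, there are $t_1,r,C>0$ with the following property. If a solution started at $t_0\ge t_1$ satisfies*
$$|\mathbf y-\bar{\mathbf y}|\le r\quad\text{and}\quad y_1-y_2\ge m>0\qquad\text{on }[t_0-2h,t_0],\tag{9}$$
*then $\max_{i,j}|y_i-y_j|$ exceeds $r$ by time $t_0+C\log(2r/m)$.*

*(b) For every $\Gamma>\Gamma_*$ there is a periodic schedule with congestion at most $\Gamma$ that has, for every $d\ge2$, an exponentially stable balanced periodic solution. The schedule can be chosen with constant delay, or with constant arrival rate.*

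*Remark:* Part (a) needs no periodicity and allows any finite ratio of peak to minimum load. For constant delay, the threshold corresponds to a load that doubles in about $1.93$ delays. For constant rate, it corresponds to a delay that grows with slope about $0.432$.

The proof occupies the rest of this section. It shows that the worst case for $Q_2$ is a steady exponential rise of the load.

### A. The critical constant

For $0<q<1$, the function
$$f_q(u)=2(1-u)-q(2-u+u^2)$$
is strictly decreasing on $[0,1]$ and changes sign there. Let $b=b(q)\in(0,1)$ be its zero, and put
$$\rho(q)=\frac{1-q}{b}=1-\frac{q(1-b)}2,\qquad D(q)=q^2+2q-2+(1-q)b.\tag{10}$$
The two expressions for $\rho$ agree because $f_q(b)=0$.

Implicit differentiation gives $b'=-(2-b+b^2)/(2-q+2qb)$. So $b$ and $\rho$ are strictly decreasing, and $(1-q)|b'|\le1$. It follows that $D'\ge2q+1-b>0$.

We have $b(2/3)=\sqrt2-1$ and $b(0.7)=0.3826\ldots$, which give $D(2/3)<0<D(0.7)$. Thus $D$ has a unique zero $q_*\in(2/3,0.7)$, and $b(q)<1/2$ for $q\ge q_*$.

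Eliminating $b$ from $D=0$ and $f_q(b)=0$ gives $q_*^5+3q_*^4+3q_*^3-8q_*^2+2=0$, so $1/q_*$ solves (8). By Descartes' rule, (8) has at most two positive roots, and a sign change places one in $(1,1.3)$. Hence $1/q_*=\Gamma_*$.

### B. Proof of Theorem 1(a)

**Lemma 2.** *If a schedule satisfies $\hat a\ge qa$ with $0<q<1$, then every balanced solution satisfies*
$$\limsup_{t\to\infty}v\le b(q),\qquad \limsup_{t\to\infty}H/y\le\rho(q).$$

*Proof:* For large $t$, differentiate $(1-v)l=2(y-H)$, using $l'=\hat a\,v(\sigma)$ and $H'=a-\hat a$. This gives, almost everywhere,
$$l\,v'=2a(1-v)-\hat a\,\big[2-(1-v)\,v(\sigma)\big].$$
The bracket is nonnegative because $|v|\le1$. Therefore
$$l\,v'\le a\,\big[(1-v)(2+q\,v(\sigma))-2q\big].\tag{11}$$

Suppose $M=\limsup v>b$, so that $f_q(M)<0$. Fix a small $\delta>0$. For large $t$ we have $v(\sigma)\le M+\delta$. Whenever $v\ge M-\delta$, the bracket in (11) is then at most $f_q(M)+O(\delta)<0$, and so $v'\le-c$. Thus $v\le M-\delta$ eventually, a contradiction.

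For the second bound, put $R=H/y\in(0,1)$ and take $b_1\in(b,1)$. Eventually $v\le b_1$, so $l\ge y-b_1H$ and
$$v\ge1-\frac{2(1-R)}{1-b_1R}.$$
The right side is strictly increasing in $R$. By (10), it equals $b$ when $b_1=b$ and $R=\rho$. Given $\delta>0$, we can therefore choose $b_1$ so that $R\ge\rho+\delta$ implies $v\ge b$. At such times,
$$yR'=a-\hat a-Rav\le a\big[1-q-(\rho+\delta)b\big]=-\delta ab .$$
Hence $R\le\rho+\delta$ eventually. ∎

*The sign of $Q_2$.* We may assume $\Gamma>1$. Choose $q$ with $q_*<q<1/\Gamma$, and write $b=b(q)$, $\rho=\rho(q)$. Lemma 2, applied with $1/\Gamma$, shows that $v\le b$ and $H\le\rho y$ for all large $t$. For such $t$,
$$l\ge y-bH\ge qy .$$
Similarly, for $s\in[\sigma(t),t]$,
$$l(s)\ge q\,y(s)\ge q\Big(y(t)-b\int_s^ta\Big).$$
Multiplying by $a(s)$ and integrating gives $\int_{\sigma(t)}^t a\,l\,ds\ge q\,(yH-bH^2/2)$.

The function $l\mapsto(y-l)^2+Hl$ is increasing for $l\ge y-H/2$. Since $b<1/2$, we may replace $l$ by $y-bH$ in the first two terms of (7). This yields
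$$\begin{aligned}\tfrac12Q_2&\ge b^2H^2-H(y+bH)+q\,(2yH-bH^2)\\&=H\big[(2q-1)y-(1+q-b)\,bH\big]\\&\ge Hy\big[2q-1-(1+q-b)(1-q)\big]\;=\;Hy\,D(q).\end{aligned}\tag{12}$$
As $D(q)>0$, the first case of Lemma 1 applies to $\mathcal L_2$. By (4) we have $w\ge(1-b)H\ge c$, so the second case applies to $\mathcal L_0$.

Since $y$ is bounded above and below, there are $t_1$ and $N\ge2h$ with the following properties for all $t_0\ge t_1$. Over time $N$, equation $\mathcal L_0$ contracts segments by a factor of at least $4$. The solution of $\mathcal L_2$ with initial segment $1$ is at least $4$ on $[t_0+N-2h,t_0+N]$.

*The nonlinear step.* We claim that for small $r$, independent of $t_0$ and $m$, condition (9) implies
$$\Big|\sum_i(y_i-\bar y_i)\Big|\le\frac r2\quad\text{and}\quad y_1-y_2\ge3m\qquad\text{on }[t_0+N-2h,\,t_0+N].\tag{13}$$
The first quantity is at most $r/4+Cr^2$ by Taylor's theorem.

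For the second, put $\Delta=y_1-y_2$ and $k=a/\sum_jl_j^2$. Subtracting the equations $y_i'=k\,l_i(l_i-2x_i)$ gives the exact linear equation
$$\Delta'=k\left[(w_1+w_2)\,\Delta(\sigma(t))+(l_1+l_2)\Big(\int_{\sigma(t)}^tk\,(l_1+l_2)\,\Delta(\sigma(s))\,ds-\Delta\Big)\right].$$
On $[t_0,t_0+N]$ its coefficients are within $O(r)$ of those of $\mathcal L_2$. For small $r$ its delayed coefficients are therefore positive, and its solution with initial segment $1$ is at least $3$ on the final segment. Comparison proves (13).

As long as $\max_{i,j}|y_i-y_j|\le r$, (13) restores (9) at time $t_0+N$ with $m$ at least doubled. This can happen at most $\log_2(r/m)$ times, which proves part (a). ∎

### C. Pulsed loads

Now let the delay be the constant $h$. A *pulse* is a measurable function $a_0$ on $(-\infty,0]$ with $0\le a_0(t)\le Ce^{\gamma t}$ for some $\gamma>0$. Given $V>0$ and a small $\varepsilon>0$, put $T=V/\varepsilon$ and define a $T$-periodic rate by
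$$a(t)=\varepsilon+a_0(t),\qquad -T<t\le0.\tag{14}$$
Let $\Pi_\varepsilon$ map the segment at time $-T$ to the segment at time $0$.

Its limit $\Pi_0$ is defined in two stages.

1. *Drain.* Starting from the last value of the given segment, solve $\boldsymbol\zeta'=-\phi(\boldsymbol\zeta)$ for time $V$. This lowers the total by exactly $V$.
2. *Surge.* Solve (2) on $(-\infty,0]$ with rate $a_0$ and $\mathbf y(-\infty)=\boldsymbol\zeta(V)$, and return the final segment.

The surge is well defined. Since $a_0$ is integrable, the integral form of (2) is a contraction near $-\infty$. There $x_i>0$, so the solution continues up to time $0$. It is $C^1$ in $\mathbf y(-\infty)$, and its derivative solves the variational equation.

**Lemma 3.** *Consider a set of segments whose values and drain trajectories all lie in one compact subset of $(0,\infty)^d$. As $\varepsilon\to0$, we have $\Pi_\varepsilon\to\Pi_0$, and $D\Pi_\varepsilon\to D\Pi_0$ in operator norm, uniformly on this set.*

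*Proof:* Equation (2), taken together with its variational equation, has the form
$$z'(t)=a(t)\,G\Big(z(t),\,z(t-h),\,\int_{t-h}^ta(s)\,\psi(z(s-h))\,ds\Big)$$
with $G$ and $\psi$ locally Lipschitz. The drain together with its variational equation is $\zeta'=G(\zeta,\zeta,0)$. It is enough to prove uniform convergence of solutions of this system, with initial variations in the unit ball.

The initial segments and the limiting trajectories take values in a compact set. Modify $G$ and $\psi$ outside a neighbourhood of the corresponding arguments so that they are bounded and globally Lipschitz. The estimates below show that, for small $\varepsilon$, the modification is never reached.

Put $t_\varepsilon=\gamma^{-1}\log(1/\varepsilon)$. On $(-T,-t_\varepsilon]$ we have $a=O(\varepsilon)$, and so $z'=O(\varepsilon)$. Hence on $[-T+h,-t_\varepsilon]$,
$$z'=\varepsilon\,G(z,z,0)+O(\varepsilon^2+a_0).$$
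The error has integral $O(\varepsilon)$, and $\varepsilon T=V$. Gronwall's inequality gives $z(t)=\zeta(\varepsilon(t+T))+O(\varepsilon)$.

The segment at time $-t_\varepsilon$ is thus within $O(\varepsilon t_\varepsilon)$ of the constant $\zeta(V)$, and so is the segment of the surge. On $[-t_\varepsilon-h,0]$ the rates $a$ and $a_0$ differ by $\varepsilon$ and have bounded integrals. A second use of Gronwall's inequality keeps the two solutions within $O(\varepsilon t_\varepsilon)$ up to time $0$. ∎

The map $\Pi_0$ depends only on the last value of a segment, so it induces a map $F$ on last values. At a balanced fixed point, $DF$ has an eigenvalue $\mu_0$ on constant vectors and an eigenvalue $\mu_\alpha$ on vectors with sum zero.

**Corollary 1.** *Suppose that $\Pi_0$ has a balanced fixed point with $|\mu_0|,|\mu_\alpha|<1$. Then, for all small $\varepsilon$, the load (14) has an exponentially stable balanced periodic solution. Its basin contains a neighbourhood of the fixed point that does not depend on $\varepsilon$.*

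*Proof:* The operator $D\Pi_0$ has the same spectral radius as $DF$. In an equivalent norm, $\Pi_0$ is therefore a strict contraction of a small closed ball about the fixed point. By Lemma 3, $\Pi_\varepsilon$ also contracts this ball into itself. Its fixed point is balanced, because the iterates of the centre are balanced. ∎

### D. Proof of Theorem 1(b)

Fix $q\in(0,1)$, let $b=b(q)$, and define $\gamma$ by $q=e^{-\gamma h}$. For the rate $a(t)=e^{\gamma t}$, equation (3) has the solution
$$y^*(t)=(b/\gamma)\,e^{\gamma t}.$$
Indeed $l^*=qy^*$ and $H=\rho y^*$, so $v=b$ by (10). Along this solution, $Q_\alpha/y^\alpha$ is the constant
$$E_\alpha(q)=\big(1+(\alpha-1)b\big)q^\alpha+\frac{2q^{\alpha-1}(1-q^\alpha)}{b}-2-\alpha bq.\tag{15}$$

**Lemma 4.** *Suppose that $\alpha\ge1$ and $E_\alpha(q)<0$. Then some periodic schedule with constant delay and congestion at most $1/q$ has an exponentially stable balanced periodic solution, for every $d\ge2$ and every rule of gain $\alpha$.*

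*Proof:* Use (14) with $a_0(t)=e^{\gamma t}$. This rate has only downward jumps and otherwise satisfies $a'\le\gamma a$. So its congestion is at most $1/q$. We first treat $d=2$ and $\phi_i\propto l_i^\alpha$.

Let $y$ solve (3) on the whole line, with rate $e^{\gamma t}$ and $y(-\infty)=1$. The difference $u=y-y^*$ satisfies exactly
$$u'=\frac al\big[(1-b)\,u(t-h)-2u\big],\qquad u(-\infty)=1.$$
Comparison with constants gives $0\le u\le2$. Hence, as $t\to\infty$,
$$y/y^*\to1,\qquad v\to b,\qquad Q_\alpha/y^\alpha\to E_\alpha(q)<0,\qquad Q_0\to-1-b .$$
For $p\in\{0,\alpha\}$, let $\eta_p$ solve $\mathcal L_p$ along $y$ with $\eta_p(-\infty)=1$. The second case of Lemma 1 gives
$$\eta_p(t)/y(t)^p\to0\qquad\text{as }t\to\infty.\tag{16}$$

Take $\tau$ large, and put $s=e^{-\gamma\tau}$ and $V=s\,(y(\tau)-1)>0$. By scaling, the balanced surge with initial total $s$ has total $s\,y(t+\tau)$ for $t\le0$. It ends with total $s\,y(\tau)$, which the drain returns to $s$. This gives a balanced fixed point of $\Pi_0$.

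During the drain the total $\zeta$ satisfies $\zeta'=-1$. A perturbation satisfies $\eta'=-p\eta/\zeta$, with $p=0$ if it is common to all branches and $p=\alpha$ if it has sum zero. So $\eta/\zeta^p$ is conserved, and the drain multiplies the perturbation by $y(\tau)^{-p}$. The surge multiplies it by $\eta_p(\tau)$. Therefore
$$\mu_p=\eta_p(\tau)/y(\tau)^p .$$
By (16), Corollary 1 applies when $\tau$ is large.

Along the resulting periodic solution, the period maps of $\mathcal L_0$ and $\mathcal L_\alpha$ have spectral radius less than $1$. Equations (3) and (5) do not involve $d$, and involve the rule only through $\alpha$. The same schedule therefore works for every $d$ and every rule of gain $\alpha$. ∎

Along $y^*$, every step of (12) is an equality, for any $q\in(0,1)$. Hence $E_2(q)=2\rho(q)D(q)$. If $\Gamma>\Gamma_*$, then $q=1/\Gamma<q_*$ gives $E_2(q)<0$, and Lemma 4 provides a schedule with constant delay.

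To obtain a constant rate, use $\int_0^ta$ as the new time variable. This bi-Lipschitz change turns (2) into the same system with rate $1$ and a periodic delay. It preserves the ratio $a/\hat a$ and exponential stability. This completes the proof of Theorem 1. ∎

## IV. Other selection rules and large imbalances

### A. Stronger majority rules

One might try to restore conflict resolution by favouring the larger branch more strongly, for instance by taking a majority vote among many sampled tips.

**Theorem 2.** *(a) For every rule with gain $\alpha>1$, some periodic schedule with constant delay and congestion at most $2$ has an exponentially stable balanced periodic solution.*

*(b) For every $\Gamma>1$ there is $\alpha_0$ such that congestion at most $\Gamma$ suffices for every rule with gain $\alpha\ge\alpha_0$.*

*Remark:* Rules with $0\le\alpha\le1$ fail to amplify small leads even at constant rate and delay. At the balanced equilibrium $v=0$ and $l=2H$. Positive constants are then supersolutions of (5), so all its solutions are bounded.

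*Proof:* By (10), $E_1(q)=q+2\rho-2-bq=0$. Take $q=1/2$ and $\alpha\ge1$. The second term of (15) is a positive multiple of $q^\alpha(1-q^\alpha)$, which is nonincreasing in $\alpha$. The remaining terms have $\alpha$-derivative
$$q^\alpha\big[b+(1+(\alpha-1)b)\log q\big]-bq<0 .$$
Hence $E_\alpha(1/2)<0$ for all $\alpha>1$. Also, for fixed $q=1/\Gamma$, we have $E_\alpha(q)\to-\infty$ as $\alpha\to\infty$. Both parts now follow from Lemma 4. ∎

### B. Example: periodic bursts

We return to the situation of Section I-A. In (14), take $a_0=1/h$ on $(-h,0]$ and $a_0=0$ elsewhere. Each period then carries a burst of volume $1$ and background traffic of volume $V$.

**Theorem 3.** *Consider random tip selection with this load, and fix $d\ge2$.*

*(a) For each $V\in[1/2,1)$ and all sufficiently small $\varepsilon$, there is an exponentially stable balanced periodic solution.*

*(b) For each $\theta>0$ there is $V\in[1/2,1)$ such that, for all sufficiently small $\varepsilon$, this periodic solution attracts every solution that satisfies, throughout one burst,*
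$$\min_il_i\ge\theta\sum_jl_j\qquad\text{and}\qquad\sum_jl_j\le\frac{1-V}2 .$$

*Remark:* The second condition says that the burst is large compared with the pool it meets. For comparison, the steady pool at the background rate has size $2\varepsilon h$. Taking $\theta=0.01$ shows that honest traffic can erase a lead of $99$ to $1$.

*Proof:* The drain satisfies $(1/\zeta_i)'=1/\sum_j\zeta_j^2$, so it preserves all differences $1/\zeta_i-1/\zeta_j$.

During the surge the visible pool $\mathbf l$ is constant, and $x_i$ decays exponentially. The surge therefore sends $l_i$ to
$$l_ie^{-\beta_i}+\phi_i(\mathbf l)=l_i\,g(\beta_i),\qquad \beta_i=\frac{2l_i}{\sum_jl_j^2},\qquad g(\beta)=e^{-\beta}+\frac\beta2 .$$
With $\sum_jl_j^2$ held fixed, the map $1/l_i\mapsto1/(l_ig(\beta_i))$ has derivative $\mu(\beta_i)$, where
$$\mu(\beta)=\frac{\beta+(1-\beta)e^{-\beta}}{g(\beta)^2}>0.\tag{17}$$

*(a)* A balanced pool with total $s$ before the surge has total $se^{-2/s}+1-V$ after the next drain. With $\beta=2/s$, the fixed point equation is
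$$2(1-e^{-\beta})/\beta=1-V .$$
The left side decreases from $2$ to $0$, so there is a unique solution. Its multipliers are $\mu_0=(1+\beta)e^{-\beta}<1$ and $\mu_2=\mu(\beta)$. The latter holds because perturbations with sum zero do not change $\sum_jl_j^2$ to first order.

For $V\ge1/2$ we have $\beta\ge4(1-e^{-\beta})$, and hence $\beta>1$. Consequently
$$g(\beta)^2>\beta\,(\beta/4+e^{-\beta})\ge\beta>\beta+(1-\beta)e^{-\beta}.$$
So $\mu_2<1$, and Corollary 1 applies.

*(b)* Put $s_0=1-V$, $m=\min\{\theta^2,1/(4d)\}$ and
$$K=\Big\{\mathbf y:\ \min_iy_i\ge m,\ \ 1\le\sum_iy_i\le1+s_0\Big\}.$$
Choose $s_0\le m/2$ so small that $\mu(\beta)\le1/2$ and $(1+\beta)e^{-\beta}\le1/2$ for all $\beta\ge1/(2s_0)$.

Start the drain in $K$. Then $\kappa=\max_{i,j}|1/y_i-1/y_j|\le1/m$. The drained pool $\mathbf l$ has total $s\in[s_0,2s_0]$, and
$$\max_il_i\big/\min_il_i\le1+\kappa s\le2 .$$
Thus $\phi_i(\mathbf l)\ge1/(4d)\ge m$ and $\beta_i\ge1/s\ge1/(2s_0)$. The total after the surge is $1+\sum_il_ie^{-\beta_i}\le1+s_0$. Hence $F(K)\subset K$.

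By (17) and the mean value theorem, each application of $F$ at least halves $\kappa$. The successive drained totals therefore satisfy
$$s^{(n+1)}=s_0+s^{(n)}e^{-2/s^{(n)}}+O(2^{-n}).$$
The map $s\mapsto s_0+se^{-2/s}$ is a contraction of $[s_0,2s_0]$. So $F^n$ converges uniformly on $K$ to the balanced fixed point.

Now take a solution as in the statement, with the burst ending at time $0$. Since $\phi_i\ge\theta^2$ during the burst, $y_i(0)\ge\theta^2$. Also $\sum_iy_i(0)=1+\varepsilon h+\sum_ix_i(0)$, with $0<x_i(0)\le l_i(0)$. Hence $\mathbf y(0)\in K$ for small $\varepsilon$.

The earlier values of this segment may be close to zero. However, they enter the proof of $\Pi_\varepsilon\to\Pi_0$ only through the boundedness of $\phi$ and the estimate $\mathbf y'=O(\varepsilon)$ during the first delay. That estimate holds here because $0<x_i\le l_i$.

We may thus apply Lemma 3, on a compact neighbourhood of $K$, for a fixed number of periods. For small $\varepsilon$ the solution then enters the neighbourhood given by Corollary 1. ∎

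## V. Conflicts in the stochastic model

Let the process of Section II-A start at or before time $-2h$, from any configuration in which each branch has a tip.

**Theorem 4.** *(a) In the setting of Theorem 1(a), fix $t_0\ge t_1$ and $m\in(0,r]$. Outside an event of probability at most $Ce^{-c\lambda m^2}$, if $\mathbf Y$ satisfies (9), then $\max_{i,j}|Y_i-Y_j|$ exceeds $r$ by time $t_0+C\log(2r/m)$.*

*(b) Fix a rule and a periodic schedule with an exponentially stable balanced periodic solution $\bar{\mathbf y}$. Let $\mathbf y$ be a solution on $t\ge0$ that converges to $\bar{\mathbf y}$. For every $r>0$ there are $\delta,c>0$ such that, for large $\lambda$ and outside an event of probability at most $e^{-c\lambda}$,*
$$\sup_{[-2h,0]}|\mathbf Y-\mathbf y|\le\delta\quad\Longrightarrow\quad\sup_{0\le t\le e^{c\lambda}}|\mathbf Y(t)-\mathbf y(t)|\le r .$$

*Remark:* Below the threshold, a lead of much more than $\sqrt\lambda$ tips, held over a segment, breaks a nearly balanced fork in time $O(\log\lambda)$. Under the schedules of Theorems 1(b), 2 and 3, all $d$ branches keep nearly equal shares of the tips for an exponentially long time.

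*Proof:* We first prove a finite-time estimate. Fix $N>0$ and a compact set $\mathcal C\subset(0,\infty)^d$. For $t_0\ge0$, let $\mathbf z$ solve (2) with the same segment as $\mathbf Y$ at time $t_0$. We claim that for $0<\delta\le1$,
$$\mathbb P\Big(\mathbf z\in\mathcal C\text{ on }[t_0-2h,t_0+N]\ \text{ and }\sup_{[t_0,t_0+N]}|\mathbf Y-\mathbf z|>\delta\Big)\le Ce^{-c\lambda\delta^2},\tag{18}$$
with constants independent of $t_0$, $\delta$ and $\lambda\ge1$.

The process $Y_i$ jumps only when a transaction is created in branch $i$. The jump is $(1-U)/\lambda$, where $U\in\{0,1,2\}$ is the number of distinct free tips selected. The conditional mean of $U$ is $2X_i/L_i-X_i/L_i^2$. Hence
$$Y_i-\int a\,\phi_i(\mathbf L)\Big(1-\frac{2X_i}{L_i}+\frac{X_i}{L_i^2}\Big)dt\qquad\text{and}\qquad\frac{N_i}\lambda-\int a\,\phi_i(\mathbf L)\,dt$$
are martingales. Their jumps are at most $1/\lambda$, and their predictable variation on $[t_0-h,t_0+N]$ is $O(1/\lambda)$.

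A martingale $M$ started at zero, with jumps at most $J$ and predictable variation at most $S$, satisfies the Bernstein inequality [15]
$$\mathbb P(\sup|M|\ge u)\le2\exp\big(-u^2/(2S+2Ju)\big).$$
So for $u\le1$, outside an event of probability $Ce^{-c\lambda u^2}$, all increments of these martingales on the interval are at most $u$.

While $\mathbf Y$ stays in a compact neighbourhood of $\mathcal C$, we have $X_i/L_i^2=O(1/\lambda)$. There $\mathbf Y$ satisfies the integral form of (2) with error $O(u+1/\lambda)$. Gronwall's inequality, applied up to the exit time from that neighbourhood, gives $|\mathbf Y-\mathbf z|\le C(u+1/\lambda)$. Taking $u$ to be a small multiple of $\delta$ excludes the exit and proves (18) when $\lambda\delta$ is large. Otherwise (18) is trivial after enlarging $C$.

*(a)* We may take $r\le1$. Repeat the last step of Section III-B on the blocks $[t_0+nN,\,t_0+(n+1)N]$ with $2^nm\le r$, using (18) with $\delta=2^{n-1}m\le r/2$.

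Suppose that $\mathbf Y$ satisfies (9) with lead $2^nm$ at the start of block $n$. By (13), on the final segment of the block its total is within $r$ of that of $\bar{\mathbf y}$, and its lead is at least $2^{n+1}m$. So (9) is restored unless the imbalance has exceeded $r$. The exceptional events have total probability at most $\sum_nCe^{-c\lambda4^nm^2}$. This is at most $Ce^{-c\lambda m^2}$ when $\lambda m^2\ge1$, and the statement is trivial otherwise.

*(b)* Choose a multiple $N$ of the period such that, near $\bar{\mathbf y}$, the fluid model halves the distance to $\bar{\mathbf y}$ in time $N$. Choose $r'\le r/2$ so small that this applies within distance $r'$, and that such solutions stay within $r/2$ of $\bar{\mathbf y}$. Let $t_2$ be a multiple of the period with $|\mathbf y-\bar{\mathbf y}|\le r'/2$ for $t\ge t_2-2h$.

For small $\delta$, continuous dependence and (18) keep $\mathbf Y$ within $r'/2$ of $\mathbf y$ up to time $t_2$, outside an event of probability $Ce^{-c\lambda}$. On each later block of length $N$, apply (18) with error $r'/2$. By induction, $\mathbf Y$ starts every block within $r'$ of $\bar{\mathbf y}$, and stays within $r$ of $\mathbf y$ throughout it.

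Each block fails with probability at most $Ce^{-c_1\lambda}$, for some fixed $c_1>0$. A union bound over $e^{c_1\lambda/2}$ blocks completes the proof. ∎

## VI. Conclusions and Future Work

The number of tips is an unreliable measure of support for a branch, because a new transaction raises it under heavy load and lowers it under light load. For random tip selection, balanced forks nevertheless remain unstable under every schedule with congestion below $\Gamma_*$. Above $\Gamma_*$, a periodic load or delay fixed in advance can make them stable. Within the class of smooth share-based rules with two uniform parents, no amplifying rule avoids this failure.

Several questions remain open. Theorem 1(a) is local, like the constant-rate theorem of [2]: it does not show that a single branch eventually wins, and it does not cover $\Gamma=\Gamma_*$. The stabilising loads constructed here have a large ratio of peak to minimum rate, and the least possible ratio has not been determined. It would also be useful to find the threshold for more than two parents, and for delays that reorder transactions. Rules based on cumulative weight, such as the random walk of [1], lie outside the class treated here.

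## References

[1] S. Popov, "The Tangle," white paper, 2017.

[2] P. Ferraro, C. King and R. Shorten, "Distributed ledger technology for smart cities, the sharing economy, and social compliance," arXiv:1807.00649, 2018.

[3] P. Ferraro, C. King and R. Shorten, "On the stability of unverified transactions in a DAG-based distributed ledger," arXiv:1901.07302, 2019.

[4] C. King, "The fluid limit of a random graph model for a shared ledger," arXiv:1902.05050, 2019.

[5] J. Feng and C. King, "Fluid limit of a distributed ledger model with random delay," arXiv:2311.03475, 2023.

[6] S. Müller, I. Amigo, A. Reiffers-Masson and S. Ruano-Rincón, "Stability of local tip pool sizes," arXiv:2302.01625, 2023.

[7] Y. Li, B. Cao, M. Peng, L. Zhang, L. Zhang, D. Feng and J. Yu, "Direct acyclic graph-based ledger for Internet of Things: Performance and security analysis," arXiv:1905.10925, 2019.

[8] Q. Bramas, "The stability and the security of the Tangle," hal-01716111, 2018.

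[9] C. Natoli and V. Gramoli, "The balance attack or why forkable blockchains are ill-suited for consortium," *IEEE/IFIP International Conference on Dependable Systems and Networks*, 2017.

[10] S. Müller et al., "Tangle 2.0 leaderless Nakamoto consensus on the heaviest DAG," arXiv:2205.02177, 2022.

[11] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Transactions on Automatic Control*, Vol. 25, pp. 755–762, 1980.

[12] J. M. Cushing, "Periodic Lotka–Volterra competition equations," *Journal of Mathematical Biology*, Vol. 24, pp. 381–403, 1986.

[13] H. L. Smith, *Monotone Dynamical Systems*, American Mathematical Society, 1995.

[14] R. W. R. Darling and J. R. Norris, "Differential equation approximations for Markov chains," *Probability Surveys*, Vol. 5, pp. 37–79, 2008.

[15] S. van de Geer, "Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes," *Annals of Statistics*, Vol. 23, pp. 1779–1801, 1995.
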